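\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\E}{\lvert\mc{E}\rvert}
\newcommand{\ind}[1]{\mb{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{myproof}{\noindent\textbf{Proof:}}{\hfill$\square$\medskip}

\begin{document}

\title{A Short Regret Proof for Online Task Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless distributed computing, the tasks of an application must be placed on devices whose performance is not known in advance. Kao, Wright, Krishnamachari and Bai introduced MABSTA, an adversarial bandit algorithm for this problem, and bounded its regret by a polynomial in the problem size. Their analysis, like the standard analysis of such algorithms, controls the second moment of the reward estimates. In this paper, we prove their theorem without a second moment. We show that in every frame, whichever assignment is drawn, the relative growth of the total weight is at most a fixed multiple of the reward just collected. The proof needs only the convexity of the exponential function and $1+x\le e^x$. It applies to the same algorithm with the same parameters, covers every task graph and every number of devices, and lowers the constant $e-1$ in the regret bound to $1$.
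\end{abstract}

\section{Introduction}
A group of wireless devices can share the work of an application that is too heavy for any one of them. How well this goes depends on where each task runs and on which links carry its data, and both devices and links change over time. With $N$ tasks and $M$ devices there are $M^N$ assignments, far too many to try one by one.

Kao \emph{et al.} \cite{kao2016} address this with MABSTA, which keeps a reward estimate for each placement of a node or an edge of the task graph, and combines these estimates by exponential weights. Their main theorem bounds its regret against the best fixed assignment for arbitrary bounded reward sequences. We give a simpler proof of that theorem. (A later conference version is \cite{kao2020}. Our numbering and comparisons refer to \cite{kao2016}.)

\subsection{Why avoid the second moment?}
The simplest earlier argument we know for a bound of this kind is that of \cite{auer2002}, as extended to structured arms in \cite{gyorgy2007}. The proof in \cite{kao2016} has the same outline. Besides telescoping the total weight and using that the estimates are unbiased, it takes five steps:
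\begin{enumerate}
\item bound the estimate of every arm, so that each exponent is at most $1$;
\item replace the exponential by a quadratic;
\item compute the first moment of the estimates;
\item bound their second moment, in which different nodes and edges interact;
\item bound the accumulated second-order term by the reward of the best arm.
\end{enumerate}
The last step is needed because the quadratic leaves a remainder. That remainder is avoidable. Each estimate divides a reward by a probability that is the sum of an exploitation part and an exploration part. We keep both parts, and the exploration part then absorbs the curvature of the exponential. The five steps are replaced by one use of convexity and one scalar inequality.

\subsection{Contributions}
\noindent\textbf{A proof from a single lemma:} Lemma \ref{lemma:growth} bounds the growth of the total weight by the collected reward alone. It holds for every outcome of the draws and has no error term. The theorem follows by telescoping and taking one expectation. No result from the bandit literature is used.

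\noindent\textbf{A stronger guarantee for the same algorithm:} The factor $e-1$ in \cite[Theorem 1]{kao2016} becomes $1$. The conditions $M\ge3$ and $\E\ge3$, which the original proof places on the numbers of devices and edges, are not needed.

\section{Background on Adversarial Bandit Analysis}
Auer \emph{et al.} \cite{auer2002} introduce Exp3, which combines exponential weights, uniform exploration and importance-weighted rewards. For $K$ arms, exploration rate $\gamma$ and best total reward $G_{\max}$, they prove the regret bound $(e-1)\gamma G_{\max}+K\ln K/\gamma$. We keep the outer frame of their proof, namely the total weight as a potential and the unbiasedness of the estimates.

Gy\"orgy \emph{et al.} \cite{gyorgy2007} study shortest paths when the reward of each chosen edge is observed, which is now called semi-bandit feedback. Their algorithm is the closest predecessor of MABSTA, although it uses biased estimates and explores a covering set of paths. They shorten step 4 by the inequality between the arithmetic and quadratic means, but all five steps remain. Audibert \emph{et al.} \cite{abl2011} analyze exponential weights on general combinatorial sets, again through a second moment. Their semi-bandit algorithm estimates losses, so its updates differ from those of MABSTA.

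For ordinary bandits, it is already known that the factor $e-1$ can be removed. The analysis of Audibert and Bubeck \cite{ab2010}, for which see also \cite[Appendix F]{audibert2010}, gives regret at most $\gamma G_{\max}+\ln K/\eta$ for any learning rate $\eta$ with $4\eta K\le5\gamma$. The form of our bound, and the idea that exploration can pay for the second-order term, are therefore not new in the case of a single task.

Our two tools are also standard. Splitting the exponential of a dependent sum by convexity goes back at least to Hoeffding \cite[Section 5]{hoeffding1963}. The inequality $e^s\le1/(1-s)$ is used with $s\le0$, for example, by Zhang \emph{et al.} \cite[Proposition A.4]{zhang2026}, who refine the second-order term of loss-based Exp3 with it. What we add is a way of combining the two, with each node and edge weighted by its number of placements, so that no second-order term arises.

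\section{Problem Formulation}
We use the model of \cite{kao2016}, in a notation that treats nodes and edges alike. The application is a directed acyclic graph $(\mc V,\mc E)$ on $N$ tasks, and there are $M$ devices. An assignment, or arm, is a vector $\mb y\in\mc F=[M]^N$. This is the feasible set assumed in the proof in \cite{kao2016}, and Section \ref{sec:feasible} shows that their theorem cannot hold for arbitrary subsets.

A \emph{component} $c$ is a node or an edge. Its \emph{placement} under $\mb y$ is $y_c=y_i$ if $c$ is the node $i$, and $y_c=(y_m,y_n)$ if $c$ is the edge $(m,n)$. Let $M_c$ be the number of placements of $c$, so $M_c=M$ for a node and $M_c=M^2$ for an edge. Each placement of $c$ is used by exactly a fraction $1/M_c$ of the arms. Put
\[
K=\sum_c M_c=M(N+\E M).
\]

In data frame $t\in\{1,\dots,T\}$, placement $a$ of component $c$ has a reward $R_c^{(a)}(t)$. The reward sequences are arbitrary, fixed in advance and unknown to the learner. Arm $\mb y$ earns $R_{\mb y}(t)=\sum_cR_c^{(y_c)}(t)$. The learner picks an arm $\mb x^t$ and sees the reward of each component under that arm. We compare
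\[
\hat R_{total}=\sum_{t=1}^TR_{\mb x^t}(t)
\quad\text{with}\quad
R_{total}^{max}=\max_{\mb y\in\mc F}\sum_{t=1}^TR_{\mb y}(t).
\]

\section{MABSTA Algorithm}

\begin{algorithm}[t]
\caption{MABSTA (Kao \emph{et al.} \cite{kao2016})}\label{alg:mabsta}
\begin{algorithmic}[1]
\Procedure{MABSTA}{$\gamma,\alpha$}
\State $w_{\mb y}(1)\gets1$ for all $\mb y\in\mc F$
\For{$t\gets1,\dots,T$}
\State $W_t\gets\sum_{\mb y}w_{\mb y}(t)$
\State $p_{\mb y}(t)\gets(1-\gamma)w_{\mb y}(t)/W_t+\gamma/M^N$ for all $\mb y$
\State Sample $\mb x^t\sim p(t)$ and observe each $R_c^{(x^t_c)}(t)$
\State For all $\mb y$, set
\begin{equation}
\hat R_{\mb y}(t)=\sum_c\frac{\ind{x_c^t=y_c}\,R_c^{(y_c)}(t)}{\sum_{\mb z:z_c=y_c}p_{\mb z}(t)}
\label{eq:estimate}
\end{equation}
\State $w_{\mb y}(t+1)\gets w_{\mb y}(t)\exp(\alpha\hat R_{\mb y}(t))$ for all $\mb y$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:mabsta} restates MABSTA, with its node and edge estimates collected in the single sum (\ref{eq:estimate}). It has the following guarantee.

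\begin{theorem}\label{th:main}
Suppose that every reward $R_c^{(a)}(t)$ lies in $[0,1]$. For every $\gamma\in(0,1)$, Algorithm \ref{alg:mabsta} with $\alpha=\gamma/K$ satisfies
\[
R_{total}^{max}-\mbb E\{\hat R_{total}\}\le\gamma R_{total}^{max}+(1-\gamma)\frac{K\ln M^N}{\gamma}.
\]
\end{theorem}

The complete proof is in the appendix. Since $1\le e-1$ and $1-\gamma\le1$, the right-hand side is at most
\begin{equation}
(e-1)\gamma R_{total}^{max}+\frac{M(N+\E M)\ln M^N}{\gamma},
\label{eq:original}
\end{equation}
which is the bound of \cite[Theorem 1]{kao2016}, for the same $\gamma$ and $\alpha$. Tuning $\gamma$ gives regret of order $\sqrt T$.

\begin{corollary}\label{cor:tuned}
Let $M\ge2$, $B=(N+\E)T$, $H=K\ln M^N$ and $\kappa>0$. With $\gamma=\min\{1,\sqrt{H/(\kappa B)}\}$ and $\alpha=\gamma/K$,
\[
R_{total}^{max}-\mbb E\{\hat R_{total}\}\le\left(\sqrt\kappa+\frac1{\sqrt\kappa}\right)\sqrt{BH}.
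\]
\end{corollary}

Indeed, $R_{total}^{max}\le B$. If $\gamma<1$, Theorem \ref{th:main} bounds the regret by $\gamma B+H/\gamma$, which is the stated value. If $\gamma=1$, then $B\le H/\kappa$, and the regret is at most $B\le\sqrt{BH/\kappa}$.

The tuning in \cite[Corollary 1]{kao2016} is $\kappa=e-1$, for which the constant drops from $2.63$ to $2.08$. The choice $\kappa=1$ gives the constant $2$.

\section{Scope of the Guarantee}
The following remarks are not used in the proof.

\subsection{Task Graphs}
The original proof rests on \cite[Lemma 3]{kao2016}, which states that for $M\ge3$ and $\E\ge3$,
\[
\sum_{\mb y}p_{\mb y}(t)\hat R_{\mb y}(t)^2\le\frac{\E}{M^{N-2}}\sum_{\mb y}\hat R_{\mb y}(t).
\]
Its derivation charges a factor $M$ for a sum over $N$ tasks, and the inequality can fail on very sparse graphs. Take $t=1$, all node rewards $1$ and all edge rewards $0$. For uniform $\mb y$, the estimate $\hat R_{\mb y}(1)$ is $M$ times a binomial variable with parameters $N$ and $1/M$. The two sides are then $N(N+M-1)$ and $N\E M^2$, and the first is larger when $M=\E=3$ and $N=26$. Theorem \ref{th:main} shows that (\ref{eq:original}) is nevertheless correct for every task graph.

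\subsection{Feasible Sets}\label{sec:feasible}
The assumption $\mc F=[M]^N$ appears in \cite[Lemmas 3 and 4]{kao2016}, and it cannot simply be dropped. Let the task graph be a path, let $M=3$, and run MABSTA with uniform exploration over $\{1,2\}^N\cup\{(3,\dots,3)\}$. Give reward $1$ to each task on device $3$, and $0$ to everything else. All weights stay equal until $(3,\dots,3)$ is drawn, so the probability that it is ever drawn is at most $T2^{-N}$. For $T=N^2$ and $\gamma=1/2$, the regret is $(1-o(1))N^3$, whereas (\ref{eq:original}) is at most $0.86N^3+O(N^2)$.

\subsection{The Cost of Exploration}
Give reward $1$ to each task on device $1$, and $0$ to everything else. In each frame, each task is placed elsewhere with probability at least $\gamma(1-1/M)$. The regret is thus at least $(1-1/M)\gamma R_{total}^{max}$. Letting $T$ grow shows that no constant smaller than $1$ can multiply $\gamma R_{total}^{max}$ in Theorem \ref{th:main} for all $M$.

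\section{Conclusion}
We have derived the regret bound of MABSTA from one deterministic inequality between the growth of the total weight and the collected reward. The argument also explains the learning rate chosen in \cite{kao2016}. Its denominator $M(N+\E M)$ is the total number of placements, and dividing by it turns the exponent of each update into an average over the nodes and edges.

\appendices
\section{Proof of Theorem \ref{th:main}}

\subsection{Proof of the lemma}
\begin{lemma}\label{lemma:growth}
Under the assumptions of Theorem \ref{th:main}, for every frame $t$ and every outcome of the draws,
\[
\frac{W_{t+1}}{W_t}\le1+\frac{\alpha}{1-\gamma}R_{\mb x^t}(t).
\]
\end{lemma}

\begin{myproof}
For each component $c$, let $r_c=R_c^{(x_c^t)}(t)$ be the observed reward, and let $q_c=\sum_{\mb y:y_c=x_c^t}w_{\mb y}(t)/W_t>0$. The placement $x_c^t$ had probability $(1-\gamma)q_c+\gamma/M_c$ under $p(t)$. Since $\alpha=\gamma/K$, (\ref{eq:estimate}) reads
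\[
\alpha\hat R_{\mb y}(t)=\sum_c\frac{M_c}{K}\,s_c\ind{y_c=x_c^t},
\]
where
\[
s_c=\frac{\gamma r_c}{(1-\gamma)M_cq_c+\gamma}<1.
\]
The coefficients $M_c/K$ sum to $1$. By convexity of the exponential,
\begin{align}
\frac{W_{t+1}}{W_t}
&\le\sum_{\mb y}\frac{w_{\mb y}(t)}{W_t}\sum_c\frac{M_c}{K}\,e^{s_c\ind{y_c=x_c^t}}\notag\\
&=1+\frac1K\sum_cM_cq_c\,(e^{s_c}-1).
\label{eq:convex}
\end{align}
From $e^{-s_c}\ge1-s_c>0$ and $r_c\le1$,
\begin{align*}
e^{s_c}-1\le\frac{s_c}{1-s_c}
&=\frac{\gamma r_c}{(1-\gamma)M_cq_c+\gamma(1-r_c)}\\
&\le\frac{\gamma r_c}{(1-\gamma)M_cq_c}.
\end{align*}
Substitute this in (\ref{eq:convex}). The factors $M_cq_c$ cancel, and $\sum_cr_c=R_{\mb x^t}(t)$ gives the claim.
\end{myproof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{myproof}
Fix an arm $\mb y$ that attains $R_{total}^{max}$. We have $w_{\mb y}(T+1)\le W_{T+1}$ and $W_1=M^N$. Hence Lemma \ref{lemma:growth} and $\ln(1+x)\le x$ give
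\[
\alpha\sum_{t=1}^T\hat R_{\mb y}(t)\le\ln W_{T+1}\le\ln M^N+\frac{\alpha}{1-\gamma}\hat R_{total}.
\]
Given the draws before frame $t$, each denominator in (\ref{eq:estimate}) is the probability of the event in its numerator. So $\mbb E\{\hat R_{\mb y}(t)\}=R_{\mb y}(t)$. Taking expectations and multiplying by $(1-\gamma)/\alpha$, we obtain
\[
(1-\gamma)R_{total}^{max}\le(1-\gamma)\frac{K\ln M^N}{\gamma}+\mbb E\{\hat R_{total}\},
\]
which is the theorem.
\end{myproof}

\begin{thebibliography}{9}

\bibitem{kao2016}
Y.-H. Kao, K. Wright, B. Krishnamachari, and F. Bai, ``Online learning for wireless distributed computing,'' arXiv:1611.02830, 2016.

\bibitem{kao2020}
Y.-H. Kao, K. Wright, P.-H. Huang, B. Krishnamachari, and F. Bai, ``MABSTA: Collaborative computing over heterogeneous devices in dynamic environments,'' in \emph{Proc. IEEE INFOCOM}, 2020.

\bibitem{auer2002}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, no. 1, pp. 48--77, 2002.

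\bibitem{gyorgy2007}
A. Gy\"orgy, T. Linder, G. Lugosi, and G. Ottucs\'ak, ``The on-line shortest path problem under partial monitoring,'' \emph{J. Mach. Learn. Res.}, vol. 8, pp. 2369--2403, 2007.

\bibitem{abl2011}
J.-Y. Audibert, S. Bubeck, and G. Lugosi, ``Minimax policies for combinatorial prediction games,'' in \emph{Proc. COLT}, 2011, arXiv:1105.4871.

\bibitem{ab2010}
J.-Y. Audibert and S. Bubeck, ``Regret bounds and minimax policies under partial monitoring,'' \emph{J. Mach. Learn. Res.}, vol. 11, pp. 2785--2836, 2010.

\bibitem{audibert2010}
J.-Y. Audibert, ``PAC-Bayesian aggregation and multi-armed bandits,'' arXiv:1011.3396, 2010.

\bibitem{hoeffding1963}
W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, no. 301, pp. 13--30, 1963.

\bibitem{zhang2026}
M. Zhang, Y. Zhang, H. Luo, and P. Mineiro, ``Near-optimal first-order regret for bandits with feedback graphs,'' arXiv:2610.40861, 2026.

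\end{thebibliography}

\end{document}
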